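# A Short Proof of the Characterisation of Finitely Distinguishable Erasing Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

An erasing pattern language is *finitely distinguishable* if finitely many labelled strings separate it from all other erasing pattern languages. Bayeh, Gao and Zilles (2017) characterised the patterns with this property over alphabets of size 1 or at least 4, and the constant-free ones over every alphabet. This paper gives a short, self-contained proof of their theorem. Its core is a single lemma, which detects a non-repeated variable at a given place in a pattern from the membership of one string. For non-unary alphabets, this lemma yields both directions of both characterisations, and so replaces the case analysis of the original proof.

**Keywords:** pattern languages, teaching dimension, finite distinguishability

## 1. Introduction

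A *pattern* is a string of constants and variables (Angluin, 1980). Its *erasing* language consists of the strings obtained by substituting arbitrary, possibly empty, strings of constants for the variables (Shinohara, 1982). In teacher-directed learning (Goldman and Kearns, 1995; Shinohara and Miyano, 1991), one asks how many labelled examples are needed to single out such a language, and first of all whether finitely many are enough.

Bayeh et al. (2017, Theorem 3) answered the latter question for unary alphabets, for constant-free patterns, and for alphabets with at least four letters. Gao (2019) built on their theorem in a study of patterns with bounded variable frequency. The only proof known to us is the original one,[^1] which treats the three settings separately. The unary case is reduced, by a shift lemma, to results of Gao et al. (2015) on linear sets. The constant-free case uses an induction over prefixes of the pattern. For four or more letters, necessity is split into three cases, each with its own competing pattern and separating string. The first case has three subcases and follows the constants through a mapping between intervals of positions. Sufficiency requires a further argument about positions.

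The present proof is simpler in three respects. (i) We allow the block of variables between two constants to be empty. The three conditions for large alphabets and the condition for constant-free patterns then become one condition, which needs one argument. (ii) Necessity and sufficiency both follow from Lemma 4, applied once to a long string and once to a single letter. The lemma is proved by counting letters and by the pigeonhole principle, with no induction and no analysis of displaced constants. (iii) The unary case is proved directly. The only outside facts we use are Bézout's identity and Euclid's algorithm.

Several ingredients are taken from Bayeh et al. (2017): inserting new variables that occur very often (Lemma 3 is close to a step in the proof of their Theorem 6), testing with a string of unrepeated segments over two letters that avoid the adjacent constants, and the teaching set for non-unary alphabets. Segments of the form $ba^jb$ are a standard device, found already in Jiang et al. (1995). Teaching a monoid of integers by its generators and non-members follows Gao et al. (2015). We use the term "gap" as in Mousawi and Zilles (2026), who also force the placement of constants by avoiding adjacent letters, in the setting of relational patterns. Our contribution is Lemma 4 and the reduction of all the non-unary cases to it.

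[^1]: All comparisons and theorem numbers refer to the conference paper. We have not been able to consult its journal version (Bayeh et al., 2020).

## 2. Preliminaries

Let $\mathbb{N}_0=\{0,1,2,\ldots\}$. Fix a finite or countably infinite alphabet $\Sigma$ of size $z\geq 1$, whose elements are called *letters* or *constants*, and an infinite set $X$ of *variables* disjoint from it. We write $\Pi^z=(\Sigma\cup X)^+$ for the set of patterns and $\Pi^z_{cf}=X^+$ for the set of *constant-free* patterns.

A *substitution* is a morphism $h:(\Sigma\cup X)^*\to\Sigma^*$ that fixes every letter. It *erases* a string if it maps that string to the empty string $\varepsilon$. The language $L(\pi)$ is the set of images of $\pi$ under substitutions, and $\pi(\varepsilon)$ is the image obtained by erasing all variables. Patterns with the same language are *equivalent*. A variable is *free* in $\pi$ if it has exactly one occurrence in $\pi$. If every maximal nonempty block of variables in $\pi$ contains a free variable, then $\pi$ is *block-regular* (Jain et al., 2010).

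For $T^+,T^-\subseteq\Sigma^*$, a pattern is *consistent* with $(T^+,T^-)$ if its language contains $T^+$ and is disjoint from $T^-$. The pair is a *teaching set* for $\pi$ if the patterns in $\Pi^z$ consistent with it are exactly those equivalent to $\pi$. We call $\pi$ *finitely distinguishable*, written $\mathrm{TD}(\pi,\Pi^z)<\infty$, if it has a teaching set with $T^+$ and $T^-$ finite.

## 3. Pattern Languages with Finite Teaching Sets

This section states and proves the characterisation. We begin with the decomposition on which the proof is based.

**Definition 1** *Every pattern $\pi$ can be written uniquely as*

$$\pi=X_0\,a_1X_1\,a_2\cdots a_kX_k,\qquad k\geq 0,\quad a_j\in\Sigma,\quad X_j\in X^*.$$

*The possibly empty strings $X_0,\ldots,X_k$ are the* gaps *of $\pi$. The* neighbours *of $X_i$ are the letters $a_i$ (if $i>0$) and $a_{i+1}$ (if $i<k$). For $c=a_1\cdots a_k$, $0\leq i\leq k$ and $u\in\Sigma^*$, put*

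$$c[i,u]=a_1\cdots a_i\,u\,a_{i+1}\cdots a_k,\qquad S(c)=\Sigma^*a_1\Sigma^*\cdots a_k\Sigma^*.$$

Every pattern $\pi$ with $\pi(\varepsilon)=c$ satisfies

$$c\in L(\pi)\subseteq S(c),\quad\text{and } L(\pi)=S(c)\text{ if every gap contains a free variable.}\tag{$*$}$$

For the equality, choose one free variable in each gap, give these variables arbitrary values, and erase all others. (This is a special case of Jain et al., 2010, Theorem 6(b).)

**Theorem 2** (Bayeh et al., 2017, Theorem 3) *Let $\pi\in\Pi^z$.*

1. *For $z=1$, let $p_1,\ldots,p_l$ be the numbers of occurrences of the $l$ distinct variables of $\pi$. Then $\mathrm{TD}(\pi,\Pi^z)<\infty$ iff $l\geq1$ and $\gcd(p_1,\ldots,p_l)=1$.*

2. *For $z\geq2$ and constant-free $\pi$, we have $\mathrm{TD}(\pi,\Pi^z)<\infty$ iff $\pi$ has a free variable.*

3. *For $z\geq4$, including $z=\infty$, we have $\mathrm{TD}(\pi,\Pi^z)<\infty$ iff (a) $\pi$ is block-regular, (b) no two constants are adjacent in $\pi$, and (c) the first and last symbols of $\pi$ are variables. This holds iff $\pi$ is equivalent to a pattern $y_1a_1y_2\cdots a_ky_{k+1}$ with $k\geq0$, letters $a_j$ and distinct variables $y_j$.*

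*Consequently, finite distinguishability is decidable in polynomial time on $\Pi^z$ for $z=1$ and $z\geq4$, and on $\Pi^z_{cf}$ for $z\geq2$.*

The proof uses two lemmas. The first shows that a finitely distinguishable pattern must generate certain long strings.

**Lemma 3** *Let $\pi$ be finitely distinguishable and let $c=\pi(\varepsilon)$. The following holds for all sufficiently large $m$. If every letter occurring in $u\in\Sigma^*$ occurs there at least $m$ times, then $c[i,u]\in L(\pi)$ for every gap $X_i$.*

**Proof** Take a finite teaching set $(T^+,T^-)$ for $\pi$, and let $m$ exceed the length of every string in $T^-$. Rename the distinct letters of $u$ as distinct variables not occurring in $\pi$. Append the resulting string to $X_i$, and call the new pattern $\tau$.

The substitutions that erase all new variables produce from $\tau$ exactly the strings of $L(\pi)$. All other substitutions produce strings of length at least $m$, which are not in $T^-$. So $\tau$ is consistent with $(T^+,T^-)$, and hence $L(\tau)=L(\pi)$. Undoing the renaming and erasing the old variables maps $\tau$ to $c[i,u]$. ■

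The second lemma shows that certain strings can only be generated with a free variable. For distinct letters $a,b$ and $m\geq1$, let

$$u_m=(bab)(ba^2b)\cdots(ba^mb).$$

Both letters occur in $u_m$ at least $m$ times. Each of the $m$ *segments* $ba^jb$ occurs only once as a substring of $u_m$, since the maximal runs of $a$ have different lengths.

**Lemma 4** *Let $\pi$ be any pattern, let $c=\pi(\varepsilon)$, and let $u$ be either a single letter or a string $u_m$ with $m\geq|\pi|$. If $u$ contains no neighbour of the gap $X_i$ and $c[i,u]\in L(\pi)$, then $X_i$ contains a free variable.*

**Proof** Let $h$ be a substitution with $h(\pi)=w=c[i,u]$, and let $N$ be the set of neighbours of $X_i$. Letters from $N$ occur equally often in $\pi$ and in $w$, namely as often as in $c$. So no variable of $\pi$ has such a letter in its image. Hence, if we split $\pi$ and $w$ at all occurrences of letters from $N$, keeping empty pieces, then $h$ maps the $j$th piece of $\pi$ to the $j$th piece of $w$. Now $X_i$ is a piece of $\pi$, the inserted $u$ is a piece of $w$, and each is preceded by as many letters from $N$ as there are in $a_1\cdots a_i$. Thus $h(X_i)=u$. Since $|w|=|c|+|u|$, all other gaps are erased by $h$.

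Next, for some variable $x$ in $X_i$, the image $h(x)$ contains a nonempty substring $v$ that occurs only once in $u$. If $u$ is a letter, take $v=u$. If $u=u_m$, then the images of the at most $m$ symbols of $X_i$ are separated by at most $m-1$ boundaries. One of the $m$ segments therefore lies within a single image, and we take it as $v$.

As $v$ occurs only once in $h(X_i)$, the variable $x$ occurs only once in $X_i$. As $h(x)\neq\varepsilon$, it occurs in no other gap. So $x$ is free. ■

**Proof of Theorem 2** Let $c=\pi(\varepsilon)$ and $k=|c|$.

*Proof of (1).* Identify each string with its length. Then $L(\pi)=k+M$, where $M$ is the additive submonoid of $\mathbb{N}_0$ generated by $p_1,\ldots,p_l$. If $\pi$ is finitely distinguishable, Lemma 3 gives $m,m+1\in M$ for large $m$. Hence $l\geq1$ and $\gcd(p_1,\ldots,p_l)=1$.

Conversely, assume these two conditions. By Bézout's identity, every residue class modulo $p_1$ contains an integer combination of the $p_j$. Adding multiples of $p_1$ to the coefficients makes them nonnegative, so every class meets $M$. Since $M+p_1\subseteq M$, the complement of $M$ is finite. Thus $\pi$ is consistent with the finite sets

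$$T^+=\{k,\,k+p_1,\ldots,k+p_l\},\qquad T^-=\mathbb{N}_0\setminus L(\pi).$$

Let $\tau$ be consistent with them too, and write $L(\tau)=k'+M'$ in the same way. Then $k\in L(\tau)\subseteq L(\pi)$, so $k'=\min L(\tau)=k$. The monoid $M'$ therefore contains every $p_j$, and hence all of $M$. So $L(\tau)=L(\pi)$.

*Proof of (2) and (3).* In both settings, each gap admits two distinct letters that are not its neighbours: in (2) the only gap has no neighbours, and in (3) each gap has at most two. Using only this property, we show that the following statements are equivalent.

- (A) $\pi$ is finitely distinguishable.
- (B) Every gap of $\pi$ contains a free variable.
- (C) $L(\pi)=S(c')$ for some $c'\in\Sigma^*$.

(A) ⇒ (B). Given a gap $X_i$, form $u_m$ from two letters that are not its neighbours. For large $m\geq|\pi|$, Lemma 3 gives $c[i,u_m]\in L(\pi)$. By Lemma 4, $X_i$ contains a free variable.

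(B) ⇒ (C). This is part of $(*)$.

(C) ⇒ (A). Both $c$ and $c'$ are the unique shortest string of $L(\pi)$, so $c'=c$. For each gap $X_i$, choose a letter $b_i$ that is not one of its neighbours. Then $\pi$ is consistent with the finite sets

$$T^+=\{c\}\cup\{c[i,b_i]:0\leq i\leq k\},\qquad T^-=\{\text{proper subsequences of }c\}.$$

Let $\tau$ be consistent with them too. Since $c\in L(\tau)$, the string $\tau(\varepsilon)$ is a subsequence of $c$ by $(*)$. It belongs to $L(\tau)$ and hence not to $T^-$, so $\tau(\varepsilon)=c$. In particular, the gaps of $\tau$ have the same neighbours as those of $\pi$. Lemma 4, applied to $\tau$ with $u=b_i$ for each $i$, shows that every gap of $\tau$ contains a free variable. By $(*)$, $L(\tau)=S(c)=L(\pi)$.

A constant-free pattern is its own only gap, so (A) ⇔ (B) proves (2). In (3), Conditions (b) and (c) together say that no gap is empty, and (a) says that every nonempty gap contains a free variable. Their conjunction is thus (B). The last sentence of (3) is (C), because $L(y_1a_1y_2\cdots a_ky_{k+1})=S(a_1\cdots a_k)$.

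To decide finite distinguishability, count the occurrences of each variable. Then run Euclid's algorithm in setting (1), or check (B) in settings (2) and (3). This takes polynomial time. ■

## 4. Conclusions

For non-unary alphabets, the characterisation comes from using Lemma 4 twice. Long insertions force a free variable into every gap of a finitely distinguishable pattern. One-letter insertions force a free variable into every gap of any pattern consistent with the teaching set.

The proof also shows where the size of the alphabet matters. Sufficiency needs one letter other than the neighbours of each gap, so it holds for all $z\geq3$, as Bayeh et al. (2017, Proposition 4) also showed. Necessity needs two such letters, so (A), (B) and (C) remain equivalent for $z=3$ when all constants of $\pi$ are the same letter. Some such restriction is needed, since Examples 1–3 of Bayeh et al. (2017) show that the characterisation fails for $z\in\{2,3\}$. Our argument does not settle the general decision problem for those two sizes.
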